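# Sharp Uncertainty Thresholds for Existence, Uniqueness and Computation of Equilibria in a Class of Multi-Leader-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Fukushima reduced a class of multi-leader-follower games with bilinear payments to a variational inequality, provided that the follower solves a strictly convex quadratic program with equality constraints only. We allow any closed feasible set and any lower semicontinuous cost of at least quadratic growth, and suppose that the leaders know the follower's linear cost term only up to a random shock. The leaders have compact convex strategy sets and strongly monotone cost gradients. For a shock with a positive log-concave density, we characterize the ranges of bids for which all such games have an equilibrium, and those for which all have exactly one.

For independent standard Laplace shocks, $N\ge2$ leaders and bids of $\ell_1$-norm at most $R$, the thresholds are $2$ and an explicit number $R_N\sim2/\sqrt N$. If $R\le R_N$, the game is a strongly monotone variational inequality, and polynomially many follower solutions yield an approximate equilibrium. If $R_N<R\le2$, an equilibrium exists, but finding an approximate one is PPAD-hard. If $R>2$, deciding existence is $\Sigma_2^p$-hard.

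**Keywords:** Multi-leader-follower game · variational inequality · inequality constraints · uncertainty · computational complexity

**AMS Subject Classification:** 90C33, 91A65, 90C15, 68Q17

## 1 Introduction

The standard existence theory for the Nash equilibrium problem (NEP) rests on the convexity of each player's problem. In a multi-leader-follower game, the leaders anticipate the solution of a lower-level problem, and this usually destroys convexity. Pang and Fukushima [1] showed that even a very small game may have no leader-follower (L/F) Nash equilibrium. Transmission limits have the same effect in electricity markets [2].

Known existence theorems therefore restrict the players considerably. Sherali [3] treated identical leaders in a single-commodity market, and DeMiguel and Xu [4] studied such a market with stochastic demand. Kulkarni and Shanbhag [5] required the leaders' objectives to admit a quasi-potential. Herty, Steffensen and Thünen [6] allowed lower bounds in a follower's problem with a diagonal Hessian, when all leaders weigh the response by the same nonnegative vector.

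On the computational side, Cui and Shanbhag [7] solved stochastic hierarchical games under convexity and monotonicity or potential hypotheses. Hori, Okuno and Fukuda [8] gave a penalty reformulation that covers nonconvex followers. Carvalho et al. [9] proved that existence is $\Sigma_2^p$-hard to decide when each leader has separate followers.

Hu and Fukushima [10] considered heterogeneous leaders who exchange bilinear payments with one follower. When the follower solves an equality constrained strictly convex quadratic program (QP), they showed that the game is a variational inequality (VI). It has a unique solution if the leaders' own cost gradients are strongly monotone. Their argument needs an affine response, and for inequality constraints they could only suggest a heuristic [10, Remark 5.2].

In this paper, we show that their conclusions hold for essentially arbitrary followers, including nonconvex and mixed-integer ones, if the leaders are sufficiently uncertain about the follower's linear cost term. For shocks with a positive log-concave density, we determine exactly how much uncertainty such a guarantee requires (Theorem 4.3).

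The thresholds are also computational. Suppose that the shocks are independent standard Laplace variables and that there are $N\ge2$ leaders, with compact convex strategy sets, strongly monotone cost gradients and bids of $\ell_1$-norm at most $R$. Theorem 5.1 then gives the following picture, where $R_2=3/2$ and $R_N\sim2/\sqrt N$.

| Bound on bids | Equilibria | Computation |
|---|---|---|
| $R\le R_N$ | exactly one | approximation with polynomially many follower solutions |
| $R_N<R\le2$ | at least one, possibly several | approximation is PPAD-hard |
| $R>2$ | possibly none | existence is $\Sigma_2^p$-hard |

Approximation refers to inverse polynomial accuracy. The negative statements already hold for separable quadratic leader costs and a strictly convex QP follower with equality and nonnegativity constraints. Without a shock, the last row applies for every $R>0$.

The idea that enough randomness restores pure equilibria is familiar from location and voting models [11, 12], and Lindbeck and Weibull [12] used a bound on the logarithmic derivative of a density for this purpose. Caplin and Nalebuff [13] obtained existence from distributional assumptions for single-product firms facing discrete choice. Differentiating a perturbed convex conjugate by integration by parts is also standard [14]. Our contribution is a guarantee that is uniform over followers, together with its exact limits.

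Section 2 recalls the results that we use, and Section 3 introduces the game. Section 4 treats existence and uniqueness, and Section 5 treats complexity. Section 6 applies the results to electricity markets, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $e_i$ for a coordinate vector, and $s_+=\max\{s,0\}$. A square matrix $J$, symmetric or not, is called positive semidefinite if $v^TJv\ge0$ for all $v$. The number $N\ge2$ of leaders is fixed throughout.

### 2.1 Nash Equilibria and Variational Inequalities

In a NEP, player $\nu$ minimizes $\theta_\nu(x^\nu,x^{-\nu})$ over $X^\nu\subseteq\mathbb R^{n_\nu}$. A point of $X=\prod_\nu X^\nu$ is a *$\delta$-equilibrium* if no unilateral change lowers a player's cost by more than $\delta$. It is a Nash equilibrium if this holds with $\delta=0$. The *pseudo-gradient* is $F=(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$.

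The problem VI$(X,F)$ asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. We call $F$ *strongly monotone with modulus* $\mu>0$ if

$$(F(x)-F(x'))^T(x-x')\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'\in X,$$

and *monotone* if this holds with $\mu=0$.

**Proposition 2.1** ([15, Proposition 1.4.2, Corollary 2.2.5, Theorem 2.3.3]). *Let each $X^\nu$ be nonempty, compact and convex, and let each $\theta_\nu$ be $C^1$ and convex in $x^\nu$. Then the Nash equilibria are the solutions of VI$(X,F)$. A solution exists, and it is unique if $F$ is strongly monotone.*

### 2.2 Two Hard Problems

**Proposition 2.2.**

(a) *(Chen, Deng and Teng [16].) It is PPAD-hard to find a mixed $1/n$-equilibrium of an $n\times n$ bimatrix game with rational payoffs in $[0,1]$.*

(b) *(Stockmeyer [17].) Given a Boolean circuit $\varphi(a,b)$, it is $\Sigma_2^p$-hard to decide whether some binary vector $a$ satisfies $\varphi(a,b)=0$ for all binary vectors $b$.*

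## 3 Multi-Leader-Follower Games with an Uncertain Follower

The leaders move first, knowing only the distribution of a random vector $\xi\in\mathbb R^m$. The follower then observes their strategies and $\xi$. The matrices $D_\nu\in\mathbb R^{n_\nu\times m}$ are given.

**Leader $\nu$'s Problem** $(\nu=1,\dots,N)$.

$$\underset{x^\nu}{\text{minimize}}\quad\omega_\nu(x^\nu,x^{-\nu})+\mathbb E\big[(x^\nu)^TD_\nu y\big]\qquad\text{subject to}\quad x^\nu\in X^\nu.$$

**Follower's Problem.**

$$\underset{y}{\text{minimize}}\quad\psi(y)-\xi^Ty-\sum_{\nu=1}^N(x^\nu)^TD_\nu y\qquad\text{subject to}\quad y\in\mathcal Y.$$

In [10], $\xi=0$, the function $\psi$ is a strictly convex quadratic, and $\mathcal Y$ is affine.

We call $u^\nu=D_\nu^Tx^\nu$ the *bid* of leader $\nu$, and put $z=\sum_\nu u^\nu$ and $F_0=(\nabla_{x^\nu}\omega_\nu)_{\nu=1}^N$. Since $X^\nu$ may fix a coordinate at the value $1$, bids may be affine functions of the free variables. We use this without further mention.

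Unless stated otherwise, we assume the following.

- **(A1)** Each $X^\nu$ is nonempty, compact and convex. Each $\omega_\nu$ is $C^1$ and convex in $x^\nu$.
- **(A2)** The set $\mathcal Y$ is closed. The function $\psi:\mathcal Y\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\psi(y)-\beta\|y\|^2$ is bounded below on $\mathcal Y$ for some $\beta>0$.
- **(A3)** The shock has a density $f=e^{-\phi}$, where $\phi:\mathbb R^m\to\mathbb R$ is locally Lipschitz and $\mathbb E[(1+\|\xi\|)(1+\|\nabla\phi(\xi)\|)]<\infty$.

Assumption (A2) involves no convexity or constraint qualification, and its growth condition is automatic for compact $\mathcal Y$.

Every positive log-concave density satisfies (A3). Indeed, such a density has exponential tails, that is,

$$\phi(\xi)\ge a_0\|\xi\|-a_1\qquad\text{for some }a_0>0,\ a_1\in\mathbb R. \tag{1}$$

The function $h=e^{-\phi/2}$ is unimodal on lines, so $\int|\partial_ih|\,d\xi_i\le2\sup_{\xi_i}h$, and $\nabla h$ is integrable by (1). It remains to note that $\nabla f=2h\nabla h$ and that $(1+\|\xi\|)h$ is bounded.

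Define

$$V(z)=\max_{y\in\mathcal Y}\{z^Ty-\psi(y)\},$$

and let $y(z)$ be any maximizer. The function $V$ is finite and convex, and $y(z)\in\partial V(z)$. Comparison with a fixed point at which $\psi$ is finite gives a constant $C_0$ with

$$\|y(z)\|\le C_0(1+\|z\|). \tag{2}$$

A finite convex function is differentiable almost everywhere, and every selection of its subdifferential is continuous at the points of differentiability. Hence the mean response $\bar y(z)=\mathbb E[y(z+\xi)]$ does not depend on how the follower breaks ties.

**Definition 3.1.** *An L/F Nash equilibrium is a Nash equilibrium of the NEP with strategy sets $X^\nu$ and costs*

$$\Theta_\nu(x)=\omega_\nu(x)+(u^\nu)^T\bar y(z).$$

The analysis is governed by the random vector $\ell(x,\xi)\in\mathbb R^N$ with components

$$\ell_\nu(x,\xi)=\nabla\phi(\xi)^Tu^\nu.$$

**Lemma 3.1.** *The mean response is $C^1$. Its Jacobian is symmetric and satisfies $\nabla\bar y(z)u=\mathbb E[(\nabla\phi(\xi)^Tu)\,y(z+\xi)]$. The pseudo-gradient of the leaders' game is $\widehat F(x)=\mathbb E[\widehat F(x,\xi)]$, where*

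$$\widehat F(x,\xi)=F_0(x)+\Big(\big(1+\ell_\nu(x,\xi)\big)D_\nu\,y(z+\xi)\Big)_{\nu=1}^N. \tag{3}$$

*Proof.* Suppose that $h$ is $C^1$ and that $h$ and $\nabla h$ grow at most linearly. By (A3), the function $hf$ and its weak gradient are integrable. Thus

$$\mathbb E[\nabla h(\xi)^Tu]=\mathbb E[h(\xi)\,\nabla\phi(\xi)^Tu]. \tag{4}$$

Let $\eta_\varepsilon$ be a standard nonnegative mollifier and put $V_\varepsilon=V*\eta_\varepsilon$. This function is smooth and convex. By (2), its derivatives of every positive order grow at most linearly. Put

$$\bar y_\varepsilon(z)=\mathbb E[\nabla V_\varepsilon(z+\xi)],\qquad\Psi(z)=\mathbb E[y(z+\xi)\nabla\phi(\xi)^T].$$

Then $\bar y_\varepsilon=\bar y*\eta_\varepsilon$. Its Jacobian is symmetric and, by (4), equals $\Psi*\eta_\varepsilon$. Both $\bar y$ and $\Psi$ are continuous by dominated convergence. Hence $\bar y_\varepsilon\to\bar y$ and $\nabla\bar y_\varepsilon\to\Psi$ locally uniformly, which proves the assertions on $\bar y$. Formula (3) follows from $\nabla_{x^\nu}[(u^\nu)^T\bar y(z)]=D_\nu(\bar y(z)+\nabla\bar y(z)u^\nu)$. □

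Our negative results use only the following followers.

**Definition 3.2.** *A QP follower is one whose response is a finite sum*

$$y(z)=\sum_jc_j(g_j^Tz-b_j)_+\,g_j,\qquad c_j>0,\quad g_j\in\mathbb R^m,\quad b_j\in\mathbb R.$$

This response is the $y$-part of the solution of the strictly convex QP

$$\begin{aligned}\underset{y,\lambda}{\text{minimize}}\quad&\sum_j\Big(\frac{\lambda_j^2}{2c_j}+b_j\lambda_j\Big)+\frac12\Big\|y-\sum_j\lambda_jg_j\Big\|^2-z^Ty\\ \text{subject to}\quad&y=\sum_j\lambda_jg_j,\quad\lambda\ge0.\end{aligned}$$

The auxiliary variables $\lambda$ carry neither bids nor shocks. Minimizing them out gives a pair $(\psi,\mathcal Y)$ satisfying (A2). The response is unique, so Definition 3.1 also makes sense for $\xi=0$, where it agrees with the definition in [10].

## 4 Existence and Uniqueness of L/F Nash Equilibria

### 4.1 Sufficient Conditions

For $\ell\in\mathbb R^N$, put $J(\ell)=I+(\mathbf 1+\ell)\mathbf 1^T$, and let

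$$\Lambda_N=\Big\{\ell\in\mathbb R^N:\ \|\ell\|^2\le4+\frac1N\big(2+\mathbf 1^T\ell\big)^2\Big\}.$$

Let $R_N$ be the largest $R$ with $[-R,R]^N\subseteq\Lambda_N$.

**Lemma 4.1.** *The matrix $J(\ell)$ is positive semidefinite if and only if $\ell\in\Lambda_N$. The set $\Lambda_N$ is convex, contains the ball $\|\ell\|\le2$, and lies in $[-2,\infty)^N$. The number $R_N$ is the largest $R$ satisfying*

$$(kR-1)\big((N-k)R+1\big)\le N,\qquad k=0,\dots,N. \tag{5}$$

*In particular, $R_2=3/2$, $R_3=(\sqrt{33}-1)/4$, $R_4=1$, and $4/N\le R_N^2\le4N/(N^2-1)$.*

*Proof.* The smallest eigenvalue of $a\mathbf 1^T+\mathbf 1a^T$ is $\mathbf 1^Ta-\sqrt N\|a\|$. So $J(\ell)$ is positive semidefinite exactly when

$$\sqrt N\,\|\mathbf 1+\ell\|\le N+2+\mathbf 1^T\ell.$$

Squaring gives the inequality defining $\Lambda_N$. This step is reversible, because that inequality and $(\mathbf 1^T\ell)^2\le N\|\ell\|^2$ imply $\mathbf 1^T\ell\ge-N-1$.

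The set $\Lambda_N$ is convex because $J$ is affine. It clearly contains the ball, and it lies in $[-2,\infty)^N$ because $J(\ell)_{\nu\nu}=2+\ell_\nu$. A vertex of $[-R,R]^N$ with $k$ negative entries belongs to $\Lambda_N$ exactly when (5) holds for that $k$.

The ball gives the lower bound on $R_N$. Since $R_N\ge2/N$, some $k$ satisfies $|2+(N-2k)R_N|\le R_N$. The corresponding vertex gives $NR_N^2\le4+R_N^2/N$, which is the upper bound. □

The next lemma takes the place of [10, Lemma 4.1], which corresponds to $\ell=0$.

**Lemma 4.2.**

(a) *If $\ell_\nu(x,\xi)\ge-2$ almost surely for every $x\in X$, then $(u^\nu)^T\bar y(z)$ is convex in $x^\nu$ on $X^\nu$.*

(b) *If $\ell(x,\xi)\in\Lambda_N$ almost surely for every $x\in X$, then $\widehat F-F_0$ is monotone.*

*Proof.* With the notation of the proof of Lemma 3.1, let

$$\widetilde F_\varepsilon(x)=\Big(D_\nu\big(\bar y_\varepsilon(z)+\nabla\bar y_\varepsilon(z)u^\nu\big)\Big)_{\nu=1}^N.$$

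Fix $x\in X$ and a direction $v=(v^1,\dots,v^N)$. Put $d^\nu=D_\nu^Tv^\nu$, $d=\sum_\nu d^\nu$ and $Q=\nabla^2V_\varepsilon(z+\xi)$. Differentiation gives

$$v^T\nabla\widetilde F_\varepsilon(x)v=\sum_\nu\mathbb E\Big[(d^\nu)^TQ(d+d^\nu)+\nabla^3V_\varepsilon(z+\xi)[d^\nu,u^\nu,d]\Big].$$

The third derivative is symmetric, so the last term is the derivative of $(d^\nu)^TQd$ with respect to $\xi$ in the direction $u^\nu$. By (4), its expectation equals $\mathbb E[\ell_\nu(x,\xi)(d^\nu)^TQd]$. Therefore

$$v^T\nabla\widetilde F_\varepsilon(x)v=\mathbb E\sum_{\nu,j=1}^NJ\big(\ell(x,\xi)\big)_{\nu j}\,(d^\nu)^TQd^j. \tag{6}$$

If only $v^\nu$ is nonzero, the right-hand side is $\mathbb E[(2+\ell_\nu)(d^\nu)^TQd^\nu]$, which is nonnegative in case (a). In general, the matrix $((d^\nu)^TQd^j)_{\nu,j}$ is symmetric positive semidefinite. By Lemma 4.1, the right-hand side of (6) is thus nonnegative for all $v$ in case (b).

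Both assertions therefore hold with $\bar y_\varepsilon$ in place of $\bar y$, and they are preserved as $\varepsilon\to0$. □

**Theorem 4.1.** *Assume (A1)–(A3). If $\ell_\nu(x,\xi)\ge-2$ almost surely for every $x\in X$ and every $\nu$, then the L/F Nash equilibria are exactly the solutions of VI$(X,\widehat F)$, and at least one exists.*

*Proof.* Combine Lemma 3.1, Lemma 4.2(a) and Proposition 2.1. □

**Theorem 4.2.** *Assume (A1)–(A3). Let $F_0$ be strongly monotone with modulus $\mu$, and let $\ell(x,\xi)\in\Lambda_N$ almost surely for every $x\in X$. Then $\widehat F$ is strongly monotone with modulus $\mu$, and there is a unique L/F Nash equilibrium $x^*$.*

*Suppose also that $\mathbb E\|\widehat F(x,\xi)\|^2\le\Gamma^2$ on $X$. Let $\Pi_X$ be the projection onto $X$, let $\xi_1,\xi_2,\dots$ be independent samples, and let $x_1\in X$. Then the iterates*

$$x_{k+1}=\Pi_X\Big(x_k-\frac1{\mu k}\widehat F(x_k,\xi_k)\Big) \tag{7}$$

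*satisfy $\mathbb E\|x_{k+1}-x^*\|^2\le\Gamma^2/(\mu^2k)$.*

*Proof.* Since $\Lambda_N\subseteq[-2,\infty)^N$, Theorem 4.1 applies. Lemma 4.2(b) then gives the first assertion.

The rate follows by the usual stochastic approximation argument; cf. [18]. We have $\widehat F(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$ on $X$, and $\Pi_X$ is nonexpansive. Hence $r_k=\mathbb E\|x_k-x^*\|^2$ satisfies

$$r_{k+1}\le\Big(1-\frac2k\Big)r_k+\frac{\Gamma^2}{\mu^2k^2}.$$

This gives $r_2\le\Gamma^2/\mu^2$, and the bound follows by induction. □

Each step of (7) solves the follower's problem once and needs no derivative of the response.

### 4.2 Necessity

Let $G$ be the interior of $\{g\in\mathbb R^m:\mathbb E[e^{g^T\xi}]<\infty\}$. We first show that QP followers can reproduce the matrix $J(\ell)$ in (6). The idea is that averaging over $\xi$ changes an exponential response only by a constant factor.

**Lemma 4.3.** *Let $\xi$ have any distribution, and fix $g\in G$ and $\ell\in\mathbb R^N$. For each $\tau\in\{1/2,1/3,\dots\}$ there is a QP follower with the following property. If the bids satisfy $g^Tu^\nu=\ell_\nu+\tau t_\nu$ with $t\in[-2,2]^N$, then $(u^\nu)^T\bar y(z)$ is a Lipschitz function $\pi_\nu(t)$ of $t$ alone, and its right partial derivative satisfies*

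$$\frac{\partial\pi_\nu}{\partial t_\nu}(t)=\frac{1+\ell_\nu}{\tau}+\big(J(\ell)t\big)_\nu+O(\tau). \tag{8}$$

*The implied constant depends only on $\ell$ and the law of $g^T\xi$. If $g$, $\ell$ and $M_g=\mathbb E[e^{g^T\xi}]$ are rational, the follower has rational data of magnitude polynomial in $1/\tau$, computable in time polynomial in $1/\tau$.*

*Proof.* Choose $\gamma\in(0,1/2]$ with $\mathbb E[e^{(1\pm\gamma)g^T\xi}]<\infty$. Choose a positive integer $r=O(\log(1/\tau))$ with $e^{-\gamma r}\le\tau^2$.

Let $b_0<b_1<\cdots$ be the multiples of $3^{-r}$ in $[-r,r]$, and let $h_j$ be a rational number within $27^{-r}$ of $e^{b_j}$. The $h_j$ are positive and increasing, since $e^{b_{j+1}}-e^{b_j}>9^{-r}$. Put $h_{-1}=0$ and

$$\chi(s)=\sum_j(h_j-h_{j-1})(s-b_j)_+.$$

The right derivative satisfies $|\chi'(s)-e^s|\le2\cdot3^{-r}e^s$ for $|s|\le r$, and $|\chi'(s)-e^s|\le e^s$ elsewhere. With $w(s)=e^{(1+\gamma)s}+e^{(1-\gamma)s}$, we obtain

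$$|\chi'(s)-e^s|\le\tau^2w(s),\qquad|\chi(s)-e^s|\le2\tau^2w(s),$$

where the second inequality follows by integrating the first. Hence $\bar\chi(s)=M_g^{-1}\mathbb E[\chi(s+g^T\xi)]$ and its right derivative both equal $e^s+O(\tau^2)$ for $|s|\le N$.

Take the QP follower

$$y(z)=\tau^{-2}M_g^{-1}\,\chi\big(g^Tz-\mathbf 1^T\ell\big)\,g.$$

With $s=\mathbf 1^Tt$, we have $\pi_\nu(t)=\tau^{-2}(\ell_\nu+\tau t_\nu)\bar\chi(\tau s)$. Therefore

$$\frac{\partial\pi_\nu}{\partial t_\nu}=\frac{(1+\ell_\nu+\tau t_\nu)e^{\tau s}}{\tau}+O(\tau)=\frac{1+\ell_\nu}{\tau}+t_\nu+(1+\ell_\nu)s+O(\tau),$$

which is (8). The last assertion holds because $27^r$ is polynomial in $1/\tau$. □

Fix convex sets $U_1,\dots,U_N\subseteq\mathbb R^m$, each with more than one point. Call a game *admissible* if (A1) and (A2) hold, $F_0$ is strongly monotone, and $D_\nu^TX^\nu\subseteq U_\nu$ for every $\nu$.

**Theorem 4.3.** *Let $\xi$ have a positive log-concave density.*

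(a) *Every admissible game has an L/F Nash equilibrium if and only if*

$$g^Tu\ge-2\qquad\text{for all }g\in G\text{ and }u\in U_1\cup\dots\cup U_N. \tag{9}$$

(b) *Every admissible game has exactly one L/F Nash equilibrium if and only if*

$$(g^Tu^1,\dots,g^Tu^N)\in\Lambda_N\qquad\text{for all }g\in G\text{ and }u^\nu\in U_\nu. \tag{10}$$

*Both equivalences remain true if only QP followers and quadratic functions $\omega_\nu$ are admitted.*

*Proof.* *Sufficiency.* Let $g$ be the gradient of the convex function $\phi$ at some point. Then $\phi(\xi)-g^T\xi$ is bounded below. Taking a convex combination with (1) shows that

$$\phi(\xi)-sg^T\xi-(1-s)a_0\|\xi\|$$

is bounded below for $0\le s<1$. Thus $sg\in G$, and $g$ lies in the closure of $G$. Conditions (9) and (10) extend to this closure, so Theorems 4.1 and 4.2 apply.

*Necessity.* Suppose that $g$ and $\bar u^1,\dots,\bar u^N$ violate one of the conditions. Violation persists under small perturbations. We may therefore assume that each $\bar u^\nu$ lies in the relative interior of $U_\nu$, and that $g^Td^\nu=1$ for some $d^\nu$ parallel to the affine hull of $U_\nu$.

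For small $\tau$, let leader $\nu$ choose $t_\nu\in[-1,1]$ and bid $\bar u^\nu+\tau t_\nu d^\nu\in U_\nu$. Use the follower of Lemma 4.3 with $\ell_\nu=g^T\bar u^\nu$.

(a) Suppose, say, that $\ell_1<-2$. Restrict the leaders $\nu\ge3$ to $t_\nu=0$, and let $J'$ be the leading $2\times2$ block of $J(\ell)$. Choose $0<\kappa<-2-\ell_1$ and put

$$T=\begin{pmatrix}-\kappa&1\\-1&K\end{pmatrix}.$$

The first diagonal entry of $T-J'$ is positive, so its symmetric part is positive definite for large $K\ge1$. Choose quadratic costs with

$$\frac{\partial\omega_\nu}{\partial t_\nu}=\big((T-J')t\big)_\nu-\frac{1+\ell_\nu}{\tau},\qquad\nu=1,2.$$

The game is admissible, and $\partial\Theta_\nu/\partial t_\nu=(Tt)_\nu+O(\tau)$ by (8).

If equilibria existed for arbitrarily small $\tau$, a limit point would be an equilibrium of the game on $[-1,1]^2$ with costs $-\frac\kappa2t_1^2+t_1t_2$ and $\frac K2t_2^2-t_1t_2$. There, optimality for the first player requires $|t_1|=1$ and $t_1t_2\le0$. Optimality for the second requires $t_2=t_1/K$. These requirements are incompatible.

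(b) Suppose that $\ell\notin\Lambda_N$. By part (a), we may assume that (9) holds, so Theorem 4.1 applies to all admissible games.

Choose $v\in[-1,1]^N$ with $v^TJ(\ell)v<0$. Put $P=(\partial\pi_\nu/\partial t_\nu)_\nu$ and $p=P(0)-P(v)$. By (8), $p^Tv>0$ for small $\tau$. Hence

$$B=\frac{pp^T}{p^Tv}+I-\frac{vv^T}{\|v\|^2}$$

is positive definite and satisfies $Bv=p$. Give every leader the cost $\omega_\nu(t)=\frac12t^TBt-P(0)^Tt$. The game is admissible and $\widehat F(0)=\widehat F(v)=0$. Thus $0$ and $v$ are distinct equilibria. □

**Remark 4.1.** The conditions depend only on the tails of the shock. A Gaussian shock has $G=\mathbb R^m$, so it never guarantees existence for all admissible games, however large its variance.

## 5 Computational Complexity

In this section, the components of $\xi$ are independent with density $\frac12e^{-|s|}$. Then $\|\nabla\phi\|_\infty\le1$, $G=(-1,1)^m$, and $M_g=\prod_i(1-g_i^2)^{-1}$.

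For fixed $R>0$, let $\mathcal G(R)$ be the class of games that satisfy (A1) and (A2), have a strongly monotone $F_0$, and have $\|u^\nu\|_1\le R$ for all feasible bids. The *size* of a game is the largest of the following quantities:

- its dimensions;
- the inverse modulus $1/\mu$;
- the norms $\|D_\nu\|$ and $\max_X\|\nabla\omega_\nu\|$;
- the constant $C_0$ in (2).

A game is *elementary* if it has a QP follower, each $X^\nu$ is a polytope, and each $\omega_\nu$ is a separable strongly convex quadratic function of $x^\nu$ alone.

A *quadratic game with matrix $T$* is a NEP with quadratic costs $\theta_\nu$, strategy polytopes $X^\nu\subseteq[-1,1]^{n_\nu}$, and pseudo-gradient $Tx+b$. The diagonal blocks of $T$ are necessarily symmetric. All data below are rational. We call $T$ *representable* if

$$T=\Delta+\sum_{k=1}^pc_kA_k^TJ(\ell^k)A_k,\qquad A_kx=\big(a_{k\nu}^Tx^\nu\big)_{\nu=1}^N. \tag{11}$$

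Here $\Delta$ is diagonal with diagonal entries at least $1$, $c_k>0$, and $\|a_{k\nu}\|_1\le2$. The vectors $\ell^k$ must come from a finite subset of $(-R,R)^N$ that depends only on $N$ and $R$.

**Lemma 5.1.** *Let a quadratic game with a representation (11) and a number $\delta>0$ be given. There is an elementary game in $\mathcal G(R)$, with the same strategy sets, such that $\Theta_\nu-\theta_\nu$ is $\delta$-Lipschitz in $x^\nu$ for the maximum norm. Its size and the time needed to construct it are polynomial in $1/\delta$ and in the length and magnitude of the given data.*

*Proof.* Fix a rational $R'$ with $\max_k\|\ell^k\|_\infty<R'<R$. Put $m=N+p$ and

$$u^\nu=\big(R'e_\nu,\ 2\tau(a_{k\nu}^Tx^\nu)_{k=1}^p\big),\qquad g^k=\big(\ell^k/R',\ e_k/2\big)\in G.$$

Then $\|u^\nu\|_1\le R'+4p\tau$ and $(g^k)^Tu^\nu=\ell^k_\nu+\tau a_{k\nu}^Tx^\nu$.

Apply Lemma 4.3 to each pair $(g^k,\ell^k)$, and add the resulting responses with weights $c_k$. The sum is the response of a QP follower. The constants in (8) are uniform in $k$, since the law of $(g^k)^T\xi$ depends only on $\ell^k$. With $\Delta_\nu$ and $b^\nu$ denoting the blocks of leader $\nu$, put

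$$\omega_\nu(x^\nu)=\frac12(x^\nu)^T\Delta_\nu x^\nu+\Big(b^\nu-\frac1\tau\sum_kc_k(1+\ell^k_\nu)a_{k\nu}\Big)^Tx^\nu.$$

By (8) and (11), the Lipschitz constant of $\Theta_\nu-\theta_\nu$ in $x^\nu$ is $O(\tau\sum_kc_k)$. An inverse polynomial $\tau$ makes it at most $\delta$ and ensures $R'+4p\tau\le R$. □

**Lemma 5.2.** *Let $H$ be a matrix of order $n$ with symmetric diagonal blocks and entries of absolute value at most $h$, where $h\ge1$. Put $L=NI-\mathbf 1\mathbf 1^T\in\mathbb R^{N\times N}$.*

(a) *The matrix $H+\kappa I$ is representable for all $\kappa$ above a bound of order $nh$.*

(b) *If $R>2$, then $H$ is representable.*

(c) *If $R_N<R\le2$, there is $\varepsilon_0\in(0,N-1]$ such that, for scalar leaders, $L-\varepsilon_0I$ has the form of the sum over $k$ in (11).*

*These representations have polynomial length and magnitude, and can be found in polynomial time.*

*Proof.* (a) Let $i$ and $j$ be coordinates of different leaders $\nu$ and $\nu'$. Let $A_\pm x$ have the entry $x_i$ in position $\nu$, the entry $\pm x_j$ in position $\nu'$, and zeros elsewhere. For a fixed $\lambda$ of either sign with $0<|\lambda|<R$, direct calculation gives

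$$A_+^TJ(\lambda e_\nu)A_++A_-^TJ(-\lambda e_\nu)A_-=2\lambda\,e_ie_j^T+4e_ie_i^T+4e_je_j^T.$$

If $i\ne j$ belong to the same leader, take $\ell=0$ and the single linear form $x_i\pm x_j$. This gives $2(e_i\pm e_j)(e_i\pm e_j)^T$.

A positive combination of these matrices matches all off-diagonal entries of $H$ and has diagonal entries $O(nh)$. The remainder is absorbed in $\Delta$.

(b) Take $2<\lambda<R$, $\ell=-\lambda e_\nu$, and the single linear form $x_i$, where $i$ belongs to leader $\nu$. The resulting matrix is $(2-\lambda)e_ie_i^T$. Positive multiples of such matrices cancel the term $\kappa I$ in (a).

(c) Choose $\ell\in(-R,R)^N\setminus\Lambda_N$ and $v\in[-1,1]^N$ with $v^TJ(\ell)v<0$. Let $S$ be the sum of the matrices $\operatorname{diag}(v)J(\ell)\operatorname{diag}(v)$ over all simultaneous permutations of the entries of $v$ and $\ell$.

The diagonal entries of $S$ are equal, and they are nonnegative because $\ell_\nu>-2$. The off-diagonal entries are also equal, and they are negative because $\mathbf 1^TS\mathbf 1=N!\,v^TJ(\ell)v<0$. After scaling them to $-1$, we have $S=L-\varepsilon_0I$. The inequality $\mathbf 1^TS\mathbf 1<0$ gives $\varepsilon_0>0$, and the nonnegative diagonal gives $\varepsilon_0\le N-1$. □

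**Theorem 5.1.** *Fix $N\ge2$ and $R>0$, and consider the class $\mathcal G(R)$.*

(a) *If $R\le R_N$, every game has a unique L/F Nash equilibrium. With probability at least $3/4$, iteration (7) gives a $\delta$-equilibrium after a number of follower solutions and projections that is polynomial in $1/\delta$ and the size.*

(b) *If $R_N<R\le2$, every game has an L/F Nash equilibrium, but some elementary games have several. Finding a $\delta$-equilibrium is PPAD-hard, even for elementary games whose size and $1/\delta$ are polynomially bounded.*

(c) *If $R>2$, some elementary games have no L/F Nash equilibrium, and deciding existence is $\Sigma_2^p$-hard for elementary games of polynomially bounded size. If $\xi$ is replaced by $0$, this holds for every $R>0$.*

*Proof.* (a) We have $|\ell_\nu(x,\xi)|\le R$, so Theorem 4.2 applies. By (2) and Lemma 3.1, the constant $\Gamma$ and a Lipschitz constant $C$ of the functions $\Theta_\nu$ on $X$ can be taken polynomial in the size. Every point of $X$ within $\delta/(2C)$ of $x^*$ is a $\delta$-equilibrium. Markov's inequality completes the proof.

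(b) Existence follows from Theorem 4.1.

For multiplicity, consider the quadratic game on $[-1,1]^N$ with $b=0$ and

$$T=I+\frac2{\varepsilon_0}(L-\varepsilon_0I).$$

This matrix is representable, has a positive diagonal, and satisfies $T\mathbf 1=-\mathbf 1$. At each of the profiles $\pm\mathbf 1$, a unilateral move therefore raises the mover's cost by at least the distance moved. Both profiles remain equilibria in the game given by Lemma 5.1 with $\delta=1$.

For hardness, we let the leaders imitate one another, as in the imitation games of McLennan and Tourky [19]. Let $B_1,B_2\in[0,1]^{n\times n}$ be payoff matrices. Let $W$ be the product of the two simplices of mixed strategies, and put $\Phi(w_1,w_2)=-(B_1w_2,\,B_2^Tw_1)$. At $\bar w\in W$, the sum of the two players' best possible gains is $\max_{w\in W}(\bar w-w)^T\Phi(\bar w)$.

Give every leader the strategy set $W$, and put

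$$\theta_1=\frac K2\sum_{j}\|x^1-x^j\|^2+(x^1)^T\Phi(x^2),\qquad\theta_\nu=\frac K2\sum_j\|x^\nu-x^j\|^2\quad(\nu\ge2).$$

The matrix of this game is

$$K(L\otimes I)+H=K(L-\varepsilon_0I)\otimes I+(H+K\varepsilon_0I),$$

where $H$ has zero diagonal blocks and entries in $[-1,0]$. By Lemma 5.2(a) and (c), it is representable for some $K\ge1$ with $K=O(n)$. Apply Lemma 5.1. Any $\delta$-equilibrium $x$ of the resulting game is a $2\delta$-equilibrium of the quadratic game.

Let $\bar w$ be the mean of $x^1,\dots,x^N$. For $\nu\ge2$, the best response is the mean of the other leaders' strategies, so $\|x^\nu-\bar w\|=O(\sqrt\delta)$. The same bound holds for $\nu=1$, since the vectors $x^\nu-\bar w$ sum to zero.

Let leader 1 deviate to $\bar w+s(w-\bar w)$, where $w\in W$ and $0<s\le1$. The distance term in $\theta_1$ is then $O(Ks^2+K\delta)$. Replacing $x^1$ and $x^2$ by $\bar w$ in the bilinear terms causes an error $O(\sqrt{n\delta})$. Hence

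$$s\,(\bar w-w)^T\Phi(\bar w)\le O\big(Ks^2+K\delta+\sqrt{n\delta}\big).$$

With $s=\delta^{1/4}$, we find that $\bar w$ is an $O(n\delta^{1/4})$-equilibrium of the bimatrix game. Take $\delta$ to be a small constant multiple of $n^{-8}$ and apply Proposition 2.2(a).

(c) Only two leaders will have nontrivial strategies. Let $\varphi(a,b)$ be a circuit of NAND gates. By conjoining it with a new component of $b$, we may assume that $\varphi(a,0)=0$ for all $a$.

Introduce a binary variable for each gate. Let $w$ be the vector of these variables, and let $o$ be its output component. For a gate with inputs $p,q$ and variable $w_i$, use Rosenberg's penalty [20]

$$pq+(3-2p-2q)(1-w_i).$$

At binary points it is a nonnegative integer, and it vanishes exactly when $w_i=1-pq$. Let $P(a,b,w)$ be the sum of the penalties, and let $K=1+\dim b$.

Consider first the binary game in which player 1 chooses $(a,\alpha)$, player 2 chooses $(a',b,w)$, and the costs are

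$$\begin{aligned}\theta_1^0&=\|a-a'\|^2+(\alpha-o)^2,\\ \theta_2^0&=\|a-a'\|^2+3KP(a,b,w)+K(2\alpha-1)o+\mathbf 1^Tb.\end{aligned}$$

Suppose that some $a$ has $\varphi(a,\cdot)\equiv0$. Take $a'=a$, $\alpha=0$, $b=0$ and the correct gate values. Both costs vanish, and every unilateral change costs the mover at least $1$.

If there is no such $a$, every best response of player 2 has $o=1-\alpha$. Every best response of player 1 has $\alpha=o$. The binary game then has no equilibrium.

Now let the variables range over $[0,1]$. Let $\hat\theta_\nu$ be the multilinear extension of $\theta_\nu^0$, which has degree two. Put $\theta_\nu=\hat\theta_\nu+\sum_ix_i^\nu(1-x_i^\nu)$, and apply Lemmas 5.2(b) and 5.1 to this quadratic game with $\delta<1$.

In the first case, let $x^*$ be the binary equilibrium above. The multilinear extension is the expected cost under independent rounding. Hence a deviation to $x^\nu$ raises $\theta_\nu$ by at least $\|x^\nu-x^{*,\nu}\|_\infty$, and $x^*$ is an exact L/F Nash equilibrium.

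In the second case, suppose that $x$ is an L/F Nash equilibrium. It is a $\delta$-equilibrium of the quadratic game, so

$$\hat\theta_\nu(x)+\sum_ix_i^\nu(1-x_i^\nu)\le\min_{v\text{ binary}}\hat\theta_\nu(v,x^{-\nu})+\delta\le\hat\theta_\nu(x)+\delta.$$

Every coordinate of $x$ is therefore within $2\delta$ of $0$ or $1$. Let $C$ be a Lipschitz constant of the $\hat\theta_\nu$ for the maximum norm, which we may take polynomially bounded. Rounding $x$ gives a $(1+4C)\delta$-equilibrium of the binary game. For $\delta<1/(1+4C)$ it is an exact equilibrium, because the costs are integers. This is a contradiction, and Proposition 2.2(b) gives the hardness.

Finally, if $\xi=0$, then $G=\mathbb R^m$ and $M_g=1$. The proof of Lemma 5.1 then works for any $R'\in(0,R)$ and any fixed finite set of vectors $\ell^k$. We may thus take $\lambda=3$ in Lemma 5.2(b), whatever the value of $R$. □

## 6 Application to Deregulated Electricity Markets

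In the model of [10, Section 5], firm $\nu$ bids prices $\rho^\nu$ at $M$ nodes and bears a strongly convex quadratic transaction cost. The independent system operator (ISO) buys quantities $q^\nu$ with fixed totals $\mathbf 1^Tq^\nu=a^\nu$. Let $\bar\rho$ be a common upper bound on the nonnegative price bids.

We add the constraint $q\ge0$, together with any other constraints that leave a nonempty closed feasible set, such as line limits or minimum dispatch levels. Suppose that the ISO's cost coefficients carry independent shocks with density $\frac1{2\sigma}e^{-|s|/\sigma}$.

**Corollary 6.1.** *This market has an L/F Nash equilibrium if $\sigma\ge M\bar\rho/4$. The equilibrium is unique if $\sigma\ge M\bar\rho/(2R_N)$.*

*Proof.* The totals are fixed, so replacing $\rho^\nu$ by $\rho^\nu-\frac12\bar\rho\mathbf 1$ in the payments changes every objective by a constant. After this change, $\|u^\nu\|_1\le M\bar\rho/2$, and so $|\ell_\nu|\le M\bar\rho/(2\sigma)$. Apply Theorems 4.1 and 4.2. □

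The first numerical example of [10] has $N=M=2$ and $\bar\rho=1$. The two bounds are then $\sigma\ge1/2$ and $\sigma\ge2/3$.

**Remark 6.1.** The results also cover quantity competition on a network. Let $u^\nu$ be the nodal injections of firm $\nu$, and let $\xi$ represent uncertain net injections, distributed as above. Suppose that the minimal system cost $V$ is a finite convex function of the injections with at most quadratic growth. Its conjugate $\psi=V^*$ satisfies (A2), and $-y$ is the vector of nodal prices. For firms satisfying (A1), an equilibrium therefore exists whenever each firm's total capacity is at most $2\sigma$. This condition does not depend on the network or on the number of firms.

## 7 Conclusions

When the leaders are sufficiently uncertain about the follower's linear costs, the VI formulation and the existence and uniqueness results of Hu and Fukushima extend to every follower satisfying (A2). The shock must be at least comparable to a single leader's bids. For positive log-concave densities, Theorem 4.3 shows that our conditions cannot be weakened in a guarantee covering all admissible games, although a particular game may need less. For independent Laplace shocks, PPAD-hardness begins immediately beyond the uniqueness threshold, and $\Sigma_2^p$-hardness immediately beyond the existence threshold. For densities that are not log-concave, we have not obtained an exact characterization.
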